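\documentclass[conference]{IEEEtran}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Extended State Distributed Filtering over Switching Networks: Covariance Bounds Set by the Flooding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the covariance bound of a distributed filter can be for a stochastic system with nonlinear uncertain dynamics. Under collective observability with two-sided Gramian bounds, we construct a consistent filter whose error is that of an open-loop prediction over $(1+1/M)\Delta+O(1)$ steps, where $\Delta$ is the flooding time of the switching network. The sensors know $\Delta$, the network size and the observability constants, and send $O(Md^4)$ numbers per step, $d$ being the dimension of the extended state. For time-invariant plants without exponentially growing modes, the bound is polynomial in $\Delta$, and the worst-case error over jointly strongly connected networks is within a factor $1+O(1/M)+o(1)$ of the minimax value as the connectivity period grows. For one such plant, the actual error of the extended state distributed Kalman filter is shown to be exponential in $\Delta$ in the worst case. For time-varying plants, an excess delay of order $\Delta/M$ is shown to be unavoidable for linear messages of this size.
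\end{abstract}

\section{Introduction}

In distributed state estimation, every sensor of a network tracks the state of a plant from its own measurements and the messages of its neighbors. A sensor may have to wait many steps for the measurements that it needs. Some loss of accuracy in a large or rarely connected network is therefore inevitable, and it is important to know how much of the loss is due to the network and how much to the filter.

A widely used family of distributed Kalman filters relies on covariance intersection (CI) \cite{Julier}. Its stability under collective observability was proved in \cite{Battistelli}, and optimized fusion weights were designed in \cite{HeXueFang}. Weaker observability conditions were given in \cite{Li}, and the steady state was characterized in \cite{Qian}. In \cite{Hu}, boundedness at a sensor was shown to need only the observability of the sensors that uniformly reach it. A different approach was taken in \cite{Mitra}, where stale estimates are rejected according to their age. That observer is designed centrally for a time-invariant plant with time-invariant sensors, and without noise it converges in $n+2N(N-1)k^0$ steps. Here $n$ is the state dimension, $N$ the number of sensors and $k^0$ the connectivity period.

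For plants with nonlinear uncertain dynamics, He, Zhang, Xue and Fang \cite{Source} appended the uncertain term to the state and proposed the extended state distributed Kalman filter (ESDKF). Their main theorem bounds its covariance by some constant matrix, given collective observability, jointly strongly connected topologies and uniformly nonsingular system matrices. The journal version \cite{Journal} admits quantization, biases and some singular matrices. These results establish that a bound exists. The bounds derived in \cite{Journal,Hu} contain a product of weights and discount factors over a whole connectivity window, and so grow exponentially with its length. We know of no published result that determines the best possible bound for this problem.

In this paper, we replace the fusion rule of the ESDKF and obtain an explicit bound, together with lower bounds. The contributions are as follows. First, we give a consistent filter whose bound depends on the topologies only through the flooding time $\Delta$, which is at most $Nk^0-2$ in the setting of \cite{Source}. Its message length does not depend on the network, and the system matrices may be singular. We assume an upper bound on the observability Gramian, and the sensors must know $N$ and the observability constants. Knowledge of $\Delta$ can be traded for a logarithmic factor in message length. Second, for time-invariant plants we show that the bound is nearly optimal in the worst case over sensors and networks. If no mode grows exponentially, the optimal power of $\Delta$ is attained, and the leading constant is approached as $k^0$ and the message length grow. Otherwise the optimal exponent is approached. Third, we show that a change of filter is needed: the ESDKF can have exponential actual error where the optimum is quartic, and on some time-varying plants no choice of CI weights attains the optimal exponent.

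Several ingredients are borrowed. The state extension is that of \cite{Source}, and the preference for fresh information follows \cite{Mitra}. Estimates were exchanged together with subspaces in \cite{Pasqualetti} for static problems. Keeping extreme points in fixed directions is a known mergeable summary \cite{Agarwal}, and our second schedule is the pyramidal time frame of \cite{Aggarwal}. The main new step is Lemma~\ref{lem_flood}: noisy subspace estimates can be merged in a single flood, with a loss that does not grow with the number of hops.

Section II formulates the problem. Section III presents the filter and the theorems, Section IV evaluates the bounds on an example, and Section V concludes. The proofs are in the appendices.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\xi\|_{L_2}=(E|\xi|^2)^{1/2}$. The $j$th coordinate vector is $e_j$. All projectors are orthogonal. The letter $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means $b/C\leq a\leq Cb$.

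\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries in Graph Theory}
The sensors form the set $\mathcal V=\{1,\dots,N\}$, $N\geq2$, and the topologies form a deterministic sequence of digraphs. At each instant $k\geq1$, every sensor measures and then broadcasts once. Sensor $i$ hears the set $\mathcal N_i(k)$, which contains $i$. For $1\leq t\leq k$, we write $(j,t)\leadsto(i,k)$ if there is a path $j=i_{t-1},i_t,\dots,i_k=i$ with $i_{l-1}\in\mathcal N_{i_l}(l)$ for $t\leq l\leq k$. A measurement made by $j$ at time $t$ can influence the estimate of $i$ at time $k$ only in this case.

The topologies are \emph{jointly strongly connected with period $k^0$} if time can be divided into consecutive intervals of at most $k^0$ instants, over each of which the union of the digraphs is strongly connected.

\subsection{Problem Formulation}
The plant and the sensors are described by
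\begin{equation}\label{sys}
\begin{cases}
x_{k+1}=\bar A_kx_k+\bar G_kF(x_k,k)+\bar\omega_k,\\
y_{k,i}=\bar H_{k,i}x_k+v_{k,i},\quad i\in\mathcal V,
\end{cases}
\end{equation}
with $x_k\in\mathbb R^n$ and uncertain dynamics $F_k=F(x_k,k)\in\mathbb R^p$. All sensors know $\bar A_k$ and $\bar G_k$, while only sensor $i$ knows $\bar H_{k,i}$. Following \cite{Source}, put $d=n+p$, $u_k=F_{k+1}-F_k$, $H_{k,i}=(\bar H_{k,i}\ \ 0)$ and
\begin{gather*}
X_k=\begin{pmatrix}x_k\\F_k\end{pmatrix},\quad
A_k=\begin{pmatrix}\bar A_k&\bar G_k\\0&I_p\end{pmatrix},\\
D=\begin{pmatrix}0\\I_p\end{pmatrix},\quad
\omega_k=\begin{pmatrix}\bar\omega_k\\0\end{pmatrix}.
\end{gather*}
Then
\begin{equation}\label{ext}
\begin{cases}
X_{k+1}=A_kX_k+Du_k+\omega_k,\\
y_{k,i}=H_{k,i}X_k+v_{k,i}.
\end{cases}
\end{equation}
Let $\Phi_{k,s}=A_{k-1}\cdots A_s$ and $\Phi_{s,s}=I$. A pair $(\hat X,P)$ is \emph{consistent} for $X$ if $E\{(\hat X-X)(\hat X-X)^T\}\leq P$ \cite{Julier}.

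\begin{assum}\label{a_sys}
The vectors $\bar\omega_k$ have zero mean and are uncorrelated in time, and
\begin{gather*}
E\{\bar\omega_k\bar\omega_k^T\}\leq\bar Q_k,\qquad E\{v_{k,i}v_{k,i}^T\}\leq R_{k,i},\\
E\{u_k^2(j)\}\leq q_k(j),\quad j=1,\dots,p,
\end{gather*}
with known bounds and $R_{k,i}>0$. The sequences $A_k$, $\bar Q_k$ and $q_k$ are bounded. Each sensor has a consistent pair $(\hat X_{0,i},P_{0,i})$ for $X_0$.
\end{assum}

No inverse of $A_k$ is required, and $u_k$ may be correlated with the noises in any way. We write $Q_k=\mathrm{blockdiag}\{\bar Q_k,0\}$.

\begin{assum}\label{a_obs}
There are an integer $\bar N\geq1$ and $\alpha,\beta>0$ such that, for all $s\geq1$, the local Gramians
\[
O_{s,i}=\sum_{t=s}^{s+\bar N}\Phi_{t,s}^TH_{t,i}^TR_{t,i}^{-1}H_{t,i}\Phi_{t,s}
\]
satisfy $\sum_iO_{s,i}\geq\alpha I$ and $\sum_i\|O_{s,i}\|\leq\beta$.
\end{assum}

The lower bound is the collective observability condition of \cite{Source}. The upper bound is not stated there. It holds for some $\beta$ whenever $R_{k,i}^{-1/2}H_{k,i}$ is bounded, as is assumed in \cite{Hu}. If it is simply dropped, there are systems on which every estimator diverges (Appendix~\ref{app_msg}).

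\begin{assum}\label{a_net}
There is an integer $\Delta\geq0$, the flooding time, such that $(j,t)\leadsto(i,t+\Delta)$ for all $i,j\in\mathcal V$ and $t\geq1$.
\end{assum}

Jointly strongly connected topologies satisfy Assumption~\ref{a_net} with
\begin{equation}\label{delta}
\Delta=Nk^0-2.
\end{equation}
Indeed, any $Nk^0-1$ consecutive instants contain $N-1$ whole intervals, and each of these adds a sensor to the set reached from $j$ until that set is $\mathcal V$.

Our objective is to find consistent pairs $(\hat X_{k,i},P_{k,i})$ that are nearly as accurate as the delay $\Delta$ permits. The benchmark is the error accumulated by predicting from time $s$ to time $k$. For $c\in\mathbb R^d$, define
\begin{align*}
W_{k,s}&=\sum_{t=s}^{k-1}\Phi_{k,t+1}Q_t\Phi_{k,t+1}^T,\\
U_{k,s}&=\sum_{t=s}^{k-1}\Phi_{k,t+1}D\,\mathrm{diag}\{q_t\}D^T\Phi_{k,t+1}^T,\\
b_{k,s}(c)&=\sum_{t=s}^{k-1}\sum_{j=1}^p\sqrt{q_t(j)}\,|c^T\Phi_{k,t+1}De_j|,
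\end{align*}
and $\sigma_{k,s}(c)=(c^TW_{k,s}c)^{1/2}$. Comparing the $\ell_1$ and $\ell_2$ norms gives
\begin{equation}\label{bU}
c^TU_{k,s}c\leq b_{k,s}^2(c)\leq p(k-s)\,c^TU_{k,s}c .
\end{equation}

\section{Main results}
This section first constructs the filter and bounds its covariance. It then gives lower bounds for all estimators, for the ESDKF, and for filters with short linear messages.

The sensors fuse estimates of the states $X_s$ at selected past times $s$, called \emph{anchors}, and predict only after the fusion. Let $h$ bound $\|R_{k,i}^{-1/2}H_{k,i}\|^2$; the choice $h=\beta$ is always valid. Let $\varpi$ bound $\|X_t-\Phi_{t,s}X_s\|_{L_2}$ for $0\leq t-s\leq\bar N$; such a number is computed from the bounds in Assumption~\ref{a_sys}. Put
\begin{equation}\label{const}
\begin{split}
\mu&=\sqrt{\bar N+1}\,(1+\sqrt h\,\varpi),\qquad
\delta=\frac{\sqrt{\alpha/\beta}}{2d(d+1)},\\
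\gamma_0&=0,\qquad
\gamma_r=\frac{2N\mu^2}{\alpha}\Big(\frac5{\delta^2}\Big)^{r-1}\quad(1\leq r\leq d),
\end{split}
\end{equation}
and $\gamma=\max\{\gamma_d,\max_i\mathrm{tr}(P_{0,i})\}$.

\begin{defn}
A \emph{record} of rank $r$ for the anchor $s$ is a pair $(\Pi,z)$, where $\Pi$ is a deterministic projector of rank $r$ and $z$ is a random vector in its range with $E|z-\Pi X_s|^2\leq\gamma_r$. A \emph{packet} is a list of records with a common anchor and a common rank.
\end{defn}

At time $s+\bar N$, sensor $i$ stacks $R_{t,i}^{-1/2}y_{t,i}$ and $R_{t,i}^{-1/2}H_{t,i}\Phi_{t,s}$, $s\leq t\leq s+\bar N$, into $Y$ and $\mathcal H$, so that $O_{s,i}=\mathcal H^T\mathcal H$. It takes orthonormal eigenvectors $o_l$ of $O_{s,i}$ with eigenvalues $\lambda_l$, and forms the local pair
\begin{equation}\label{local}
\Pi_i^0=\sum_lo_lo_l^T,\qquad z_i^0=\sum_l\lambda_l^{-1}o_lo_l^T\mathcal H^TY,
\end{equation}
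where both sums run over the $l$ with $\lambda_l\geq\alpha/(2N)$.

Packets with the same anchor are fused by pooling their records and applying two steps.
\begin{itemize}
\item[F1.] While the pool contains a record $(\Pi,z)$ of highest rank and a record $(\Pi',z')$ with $\|(I-\Pi)\Pi'\|>\delta$, choose a unit vector $w$ in the range of $\Pi'$ with $\varrho=|(I-\Pi)w|>\delta$. Set $o=(I-\Pi)w/\varrho$ and add to the pool
\begin{equation}\label{grow}
\big(\Pi+oo^T,\ z+\varrho^{-1}o\,w^T(z'-z)\big).
\end{equation}
\item[F2.] Among the records of highest rank, keep for each entry $(a,b)$, $a\leq b$, one record with the largest and one with the smallest $\Pi(a,b)$. Discard all others.
\end{itemize}
Every choice is made by a fixed rule that ignores the measured values. Step F1 is executed at most $d$ times, and a packet has at most $d(d+1)$ records.

\begin{lem}\label{lem_rec}
Under Assumptions \ref{a_sys} and \ref{a_obs}, the pairs \eqref{local} and \eqref{grow} are records.
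\end{lem}

It remains to choose the set $\mathcal S_k\subseteq\{1,\dots,k-\bar N\}$ of anchors in use at time $k$. Fix an integer $M\geq1$, and call $k-\bar N-s$ the age of $s$.
\begin{itemize}
\item \emph{Schedule A} uses the multiples of $\lfloor\Delta/M\rfloor+1$ of age at most $\Delta$.
\item \emph{Schedule B} uses all anchors of age below $M$ and, for each $\ell\geq0$, the multiples of $2^\ell$ with age in $[2^\ell M,2^{\ell+1}M)$. It does not involve $\Delta$.
\end{itemize}
In both cases, $s\in\mathcal S_k$ implies $s\in\mathcal S_l$ for $s+\bar N\leq l\leq k$. The resulting anchored extended state filter (AESF) is given in Table~\ref{alg}.

\begin{table}
\caption{Anchored Extended State Filter (AESF) at Sensor $i$}
\label{alg}
\begin{tabular}{p{0.93\columnwidth}}
\hline\hline
\textbf{Initialization:} Store $(s_{0,i},z_{0,i})=(0,\hat X_{0,i})$.\\
\textbf{Measurement Update:} Delete the packets whose anchors are not in $\mathcal S_k$. If $k-\bar N\in\mathcal S_k$, create for it a packet with the single record \eqref{local}.\\
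\textbf{Local Fusion:} Broadcast the packets and $(s_{k-1,i},z_{k-1,i})$. For each anchor, apply F1 and F2 to the packets from $\mathcal N_i(k)$. Among the stored pairs from $\mathcal N_i(k)$ and the resulting records of rank $d$, select one with the latest anchor, and store its anchor and vector as $(s_{k,i},z_{k,i})$. Delete the packets with anchors at most $s_{k,i}$.\\
\textbf{Prediction:} With $s=s_{k,i}$, output\\
$\hat X_{k,i}=\Phi_{k,s}z_{k,i}$,\\
$P_{k,i}=3\big(\gamma\Phi_{k,s}\Phi_{k,s}^T+W_{k,s}+p(k-s)U_{k,s}\big)$.\\
\hline
\end{tabular}
\end{table}

Step F1 ignores a subspace within $\delta$ of the current one, since using it could amplify the noise without bound. Such small discrepancies could add up along a long path. Step F2 prevents this, and a single flood is then enough.

\begin{lem}\label{lem_flood}
Let Assumptions \ref{a_sys} and \ref{a_obs} hold, and let $s\in\mathcal S_k$. If the sensors $j$ with $(j,s+\bar N)\leadsto(i,k)$ satisfy $\sum_jO_{s,j}\geq\alpha I$, then $s_{k,i}\geq s$.
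\end{lem}

To cover arbitrary topologies, let $\tau_{k,i}$ be the least $\tau\in\{0,\dots,k-1\}$ such that the sensors $j$ with $(j,k-\tau)\leadsto(i,k)$ satisfy $\sum_jO_{s,j}\geq\alpha I$ for all $s\geq1$. Put $\tau_{k,i}=k$ if there is none. Assumptions \ref{a_obs} and \ref{a_net} give $\tau_{k,i}\leq\Delta$.

\begin{thm}\label{thm_main}
Under Assumptions \ref{a_sys} and \ref{a_obs}, the AESF has the following properties for all $k\geq1$ and $i\in\mathcal V$, where $s=s_{k,i}$.

1) The pair $(\hat X_{k,i},P_{k,i})$ is consistent, and for all $c\in\mathbb R^d$,
\begin{multline}\label{upper}
\|c^T(\hat X_{k,i}-X_k)\|_{L_2}\\
\leq\sqrt\gamma\,|\Phi_{k,s}^Tc|+\sigma_{k,s}(c)+b_{k,s}(c).
\end{multline}

2) With Schedule A and under Assumption~\ref{a_net},
\begin{equation}\label{ageA}
k-s\leq\bar N+\Delta+\lfloor\Delta/M\rfloor,
\end{equation}
and every message consists of $O(Md^4)$ numbers.

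3) With Schedule B and for any sequence of topologies,
\begin{equation}\label{ageB}
k-s\leq\bar N+(1+2/M)\tau_{k,i},
\end{equation}
and the next message of sensor $i$ consists of $O(Md^4\log(2+\tau_{k,i}))$ numbers.

In particular, $P_{k,i}$ is uniformly bounded under Assumptions \ref{a_sys}--\ref{a_net} with either schedule.
\end{thm}

The last sentence is the guarantee that \cite[Theorem 2]{Source} states for the ESDKF. Here the bound is explicit and involves neither fusion weights nor inverses of $A_k$. The next theorem shows that the last two terms of \eqref{upper}, taken over $\Delta$ steps, cannot be avoided even with unlimited messages. An \emph{estimator} at $(i,k)$ is any function of the initial estimates and of the $y_{t,j}$ with $(j,t)\leadsto(i,k)$.

\begin{thm}\label{thm_low}
Let $\Delta=Nk^0-2\geq1$ and $k>\Delta$, and suppose that $H_{t,i}=0$ for all $t$ and all $i\geq2$. There are jointly strongly connected topologies with period $k^0$ for which the following holds. For every $c$ and every estimator $\hat X$ at $(N,k)$, some noises and some $F$ allowed by Assumption~\ref{a_sys} give
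\begin{equation}\label{lower}
E\{(c^T(\hat X-X_k))^2\}\geq\sigma_{k,k-\Delta}^2(c)+b_{k,k-\Delta}^2(c).
\end{equation}
\end{thm}

To compare the two bounds, let $A_k=A$, $\bar Q_k=\bar Q>0$ and $q_k(j)=q(j)>0$ be constant. The sensors may still vary with time. Fix a bound on $\mathrm{tr}(P_{0,i})$ and constants $\bar N,\alpha,\beta$ for which Assumption~\ref{a_obs} can be met. The \emph{risk} of a filter is the supremum of $E\{(c^T(\hat X_{k,i}-X_k))^2\}$ over $k$, $i$ and unit $c$, over all noises, $F$ and families of $N$ sensors satisfying Assumptions \ref{a_sys} and \ref{a_obs}, and over all jointly strongly connected topologies with period $k^0$. Let $J^*$ be the infimum of the risk over all estimators, and let $J_M$ be the risk of the AESF with Schedule A and $h=\beta$.

The spectral radius $\rho$ of $A$ is at least one. If $\rho=1$, there are integers $1\leq m'\leq m$ with $\|A^t\|\asymp t^{m-1}$ and $\|A^tD\|\asymp t^{m'-1}$ for $t\geq1$ (Appendix~\ref{app_sharp}).

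\begin{thm}\label{thm_sharp}
In this time-invariant setting, let $\Delta=Nk^0-2\geq1$. The following hold with constants independent of $N$, $k^0$ and $M$.

1) If $\rho=1$, put $\nu=\max\{2m-1,2m'\}$. Then $J^*\asymp\Delta^\nu$, $P_{k,i}\leq C\Delta^\nu I$, and
\begin{equation}\label{ratio}
J^*\leq J_M\leq(1+C/M+C\epsilon)J^*,
\end{equation}
where $\epsilon=\Delta^{-1/2}$ if $m'=m$, and $\epsilon=(k^0)^{-1/2}$ otherwise.

2) If $\rho>1$, then $J^*\geq\rho^{2\Delta}/C$ and
\[
P_{k,i}\leq C\Delta^{2d}\rho^{2(1+1/M)\Delta}I.
\]
\end{thm}

For the tracking model simulated in \cite{Source}, one has $m=m'=3$, so the optimal covariance bound is of order $(Nk^0)^6$. When only the order matters and $\rho=1$, messages shorter than those of the ESDKF are sufficient. The construction is a distributed form of column pivoting \cite{Businger}.

\begin{prop}\label{prop_short}
Under Assumptions \ref{a_sys}--\ref{a_net} with $\Delta$ known, there is a filter with $d+2$ numbers per message for which Theorem~\ref{thm_main}, part 1, holds with $\gamma_d$ replaced by $4^ddN\mu^2/\alpha$ and with $k-s\leq\bar N+2d(\Delta+1)$. In the setting of Theorem~\ref{thm_sharp}, part 1, it satisfies $P_{k,i}\leq C\Delta^\nu I$.
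\end{prop}

We now turn to the ESDKF. It predicts with a matrix $\bar P_{k,i}$, makes a Kalman update with gain $\bar P_{k,i}H_{k,i}^T(H_{k,i}\bar P_{k,i}H_{k,i}^T+R_{k,i})^{-1}$, and fuses by CI with the row stochastic weights $a_{i,j}(k)$ of the digraph. For every value of its parameter $\theta>0$, its matrices satisfy
\begin{equation}\label{esdkf}
\begin{split}
\bar P_{k,i}&\geq A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k-1},\\
P_{k,i}^{-1}&=\sum_ja_{i,j}(k)\big(\bar P_{k,j}^{-1}+H_{k,j}^TR_{k,j}^{-1}H_{k,j}\big).
\end{split}
\end{equation}

\begin{thm}\label{thm_exp}
Let $n=p=1$, and let $\bar A_k$, $\bar G_k$, $\bar Q_k$, $q_k$ and $R_{k,i}$ all equal one, with independent standard Gaussian noises. Let $N\geq3$, $k^0\geq2$, $\theta>0$ and $P_{0,i}>0$ be arbitrary. There are jointly strongly connected topologies with period $k^0$ and weights in $\{0,\frac12,1\}$, and sensors satisfying Assumption~\ref{a_obs} with $\bar N=1$, $\alpha=\frac13$, $\beta=5$, such that at some time $k$ the ESDKF has
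\[
E\{(\hat x_{k,N}-x_k)^2\}\geq\tfrac18\,2^{(N-2)(k^0-1)/2}.
\]
\end{thm}

For this plant $m=m'=2$, so the AESF and the filter of Proposition~\ref{prop_short} have error $O((Nk^0)^4)$. A sharper analysis of the ESDKF could therefore not give Theorem~\ref{thm_sharp}.

Finally, we show that the term $\Delta/M$ in \eqref{ageA} has the right order. Call a filter \emph{$K$-linear} if each message consists of side information that does not depend on measured values, and of $K$ numbers that are linear in the sender's initial estimate, measurements and previously received numbers. The side information and the coefficients may depend on the plant, the constants in the assumptions, the sender's own matrices and the side information received earlier. A related impossibility, that of matching the optimal filter exactly with limited bandwidth under packet loss, was shown in \cite{Chiuso}.

\begin{thm}\label{thm_msg}
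Let $K\geq1$ and $\Delta\geq2K+2$. There are a time-varying plant with $d=4$, whose $A_k$ takes two fixed nonsingular values, and $K+1$ networks of three sensors with the following properties. Assumptions \ref{a_sys} and \ref{a_obs} hold with absolute constants, and Assumption~\ref{a_net} holds with the given $\Delta$. On one of these networks, any given $K$-linear filter has
\[
\sup_{k,i}E|\hat X_{k,i}-X_k|^2\geq\frac{4^{\Delta+\lfloor\Delta/(2K+2)\rfloor}}{5K+10}.
\]
On all of them, the AESF with Schedule A is $(80M+4)$-linear and has mean square error at most $C\,4^{\Delta+\lfloor\Delta/M\rfloor}$, with $C$ absolute.
\end{thm}

A CI filter with one exchange per step and zero nominal nonlinearity is $4$-linear here, whatever measurement-independent gains and weights it uses. Its worst error on the family with $K=4$ is thus at least of order $4^{1.1\Delta}$. The AESF with $M=20$ achieves $O(4^{1.05\Delta})$.

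\section{Numerical Example}
We evaluate the bounds for the plant of Theorem~\ref{thm_exp}, with $c=e_1$, $N=20$, $M=20$ and $h=1$. The figures come from the formulas, not from a simulation. Here $\varpi=\sqrt2$ and $\mu=2+\sqrt2$, so $\gamma_d<1.52\times10^7$, and we suppose that $\mathrm{tr}(P_{0,i})\leq\gamma_d$. With $t=k-s$, the right side of \eqref{upper} is
\[
\sqrt{\gamma(1+t^2)}+\sqrt t+t(t-1)/2 .
\]

\begin{table}[h]
\centering
\caption{Bounds on the Worst-Case Root Mean Square Error of $x_k$}
\label{tab_num}
\begin{tabular}{cccc}
\hline\hline
$k^0$ & Any estimator & AESF & ESDKF\\
 & (Theorem \ref{thm_low}) & (Theorem \ref{thm_main}) & (Theorem \ref{thm_exp})\\
\hline
$2$ & $\geq7.0\times10^2$ & $\leq1.6\times10^5$ & $\geq2^{3}$\\
$20$ & $\geq7.9\times10^4$ & $\leq1.8\times10^6$ & $\geq2^{84}$\\
$100$ & $\geq1.9\times10^6$ & $\leq1.1\times10^7$ & $\geq2^{444}$\\
$1000$ & $\geq1.9\times10^8$ & $\leq3.1\times10^8$ & $\geq2^{4494}$\\
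\hline
\end{tabular}
\end{table}

Table~\ref{tab_num} shows the relative gap between the AESF and the lower bound narrowing as $k^0$ grows. It also shows a limitation. The constant $\gamma$ is large, and it grows rapidly with $d$, so no advantage is claimed for short delays. In that regime any other consistent filter can be run alongside the AESF, and for each $c$ the estimate with the smaller bound can be reported.

\section{Conclusion}
For the extended state estimation problem of \cite{Source} with two-sided Gramian bounds, we gave a consistent distributed filter with an explicit covariance bound and a message length independent of the network. For time-invariant plants, the bound has the minimax order when no mode grows exponentially, and nearly the minimax exponent otherwise. The ESDKF can be exponentially worse. The optimality proved here is in the worst case over sensors and topologies; on a particular network a better filter may exist.

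\appendices

\section{Proofs of Lemmas \ref{lem_rec} and \ref{lem_flood}}
\begin{proof}[Proof of Lemma \ref{lem_rec}]
For $\lambda_l>0$, the vector $a=\mathcal Ho_l/\sqrt{\lambda_l}$ has unit length. Put $g_l=\sqrt{\lambda_l}\,o_l$ and $\zeta_l=a^TY$, so that $a^T\mathcal H=g_l^T$. Splitting $a$ into its $\bar N+1$ blocks $a_t$ gives
\[
\zeta_l-g_l^TX_s=\sum_ta_t^TR_{t,i}^{-1/2}\big(v_{t,i}+H_{t,i}(X_t-\Phi_{t,s}X_s)\big).
\]
The $t$th term has $L_2$ norm at most $|a_t|(1+\sqrt h\,\varpi)$. Hence
\begin{equation}\label{reading}
\|\zeta_l-g_l^TX_s\|_{L_2}\leq\mu,\qquad\sum_{\lambda_l>0}g_lg_l^T=O_{s,i}.
\end{equation}
In \eqref{local} we have $z_i^0=\sum_lo_l\zeta_l/\sqrt{\lambda_l}$. If this sum has $r$ terms, then $E|z_i^0-\Pi_i^0X_s|^2\leq2rN\mu^2/\alpha\leq\gamma_r$.

In \eqref{grow}, let $\Pi$ have rank $r$, so that $1\leq\mathrm{rank}\,\Pi'\leq r$. The unit vector $o$ is orthogonal to the range of $\Pi$, so $\Pi+oo^T$ is a projector of rank $r+1$. Since $\Pi'w=w$, we have $o^TX_s=\varrho^{-1}w^T(\Pi'-\Pi)X_s$. With $\xi=z-\Pi X_s$ and $\xi'=z'-\Pi'X_s$, the new error is $\xi+\varrho^{-1}o\,w^T(\xi'-\xi)$. Its two terms are orthogonal vectors. Its mean square is therefore at most $\gamma_r+4\gamma_r/\delta^2\leq\gamma_{r+1}$, because $\alpha\leq\beta$ implies $\delta<1$.
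\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_flood}]
Suppose that $s_{k,i}<s$, and put $t=s+\bar N$. Take $j$ with $(j,t)\leadsto(i,k)$ and a corresponding path $i_{t-1},\dots,i_k$. Stored anchors do not decrease along a path, so $s_{l,i_l}<s$ for $t\leq l\leq k$. Also $s\in\mathcal S_l$ for these $l$. The packet with anchor $s$ is thus never deleted along the path, and its rank stays below $d$.

Let $B_{t-1}$ be the local packet of $j$, and let $B_l$ be the packet of $i_l$ after the fusion at time $l$. Since $B_{l-1}$ belongs to the pool that produces $B_l$, the ranks do not decrease. For projectors, put $G(\Pi,\Pi')=\|(I-\Pi)\Pi'\|$. Then $G(\Pi,\Pi')\leq\|\Pi-\Pi'\|$, and inserting $I=\Pi'+(I-\Pi')$ gives
\begin{equation}\label{tri}
G(\Pi,\Pi'')\leq G(\Pi,\Pi')+G(\Pi',\Pi'').
\end{equation}
Let $\mathrm{Box}(B_l)$ be the set of symmetric matrices each of whose entries lies between the minimum and the maximum of that entry over the projectors in $B_l$. We use three facts.

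(a) If $\Pi$ is in $B_l$ and $\Pi'$ is in $B_{l-1}$, then $G(\Pi,\Pi')\leq\delta$, because F1 has terminated.

(b) Any two elements of $\mathrm{Box}(B_l)$ differ by at most $d\delta$ in norm. This is trivial for $l=t-1$. Otherwise, termination of F1 gives $G(\Pi,\Pi')\leq\delta$ and $G(\Pi',\Pi)\leq\delta$ for $\Pi,\Pi'$ in $B_l$. Hence, for all $x$,
\begin{align*}
|(\Pi-\Pi')x|^2&=|\Pi(I-\Pi')x|^2+|(I-\Pi)\Pi'x|^2\\
&\leq\delta^2|(I-\Pi')x|^2+\delta^2|\Pi'x|^2=\delta^2|x|^2.
\end{align*}
So each entry ranges over an interval of length at most $\delta$, and the Frobenius norm gives the claim.

(c) If $B_{l-1}$ and $B_l$ have the same rank, then $\mathrm{Box}(B_{l-1})\subseteq\mathrm{Box}(B_l)$, because the records of $B_{l-1}$ compete in F2.

Divide $B_{t-1},\dots,B_k$ into maximal runs of constant rank. There are at most $d$ runs. By (b) and (c), a projector in the first packet of a run and a projector in its last packet differ by at most $d\delta$, however long the run is. By (a), passing to the next run costs at most $\delta$. Fix $\Pi$ in $B_k$, a packet that does not depend on $j$. Then \eqref{tri} yields
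\[
G(\Pi,\Pi_j^0)\leq d(d+1)\delta=\tfrac12\sqrt{\alpha/\beta}
\]
for every $j$ with $(j,t)\leadsto(i,k)$.

As $\Pi$ has rank below $d$, there is a unit vector $x$ with $\Pi x=0$. It satisfies $|\Pi_j^0x|^2=|\Pi_j^0(I-\Pi)x|^2\leq\alpha/(4\beta)$. Since $O_{s,j}\leq\|O_{s,j}\|\Pi_j^0+\frac{\alpha}{2N}I$, summing over these $j$ gives
\[
\alpha\leq\sum_jx^TO_{s,j}x\leq\frac\alpha4+\frac\alpha2,
\]
which is a contradiction.
\end{proof}

\section{Proofs of Theorem \ref{thm_main} and Proposition \ref{prop_short}}
\begin{proof}[Proof of Theorem \ref{thm_main}]
1) The anchor $s=s_{k,i}$ is deterministic, and $E|z_{k,i}-X_s|^2\leq\gamma$ by Lemma~\ref{lem_rec} and Assumption~\ref{a_sys}. By \eqref{ext},
\[
\hat X_{k,i}-X_k=\Phi_{k,s}(z_{k,i}-X_s)-\sum_{t=s}^{k-1}\Phi_{k,t+1}(\omega_t+Du_t).
\]
Multiply by $c^T$. The sum of the $\omega_t$ terms has $L_2$ norm at most $\sigma_{k,s}(c)$, since they are uncorrelated. Minkowski's inequality then gives \eqref{upper}. Squaring it and using \eqref{bU} bounds the mean square by $c^TP_{k,i}c$ for every $c$, which is consistency.

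2) Let $s'$ be the largest multiple of $\lfloor\Delta/M\rfloor+1$ that is at most $k-\bar N-\Delta$. It suffices to show $s_{k,i}\geq s'$, and this is trivial if $s'\leq0$. Otherwise $s'\in\mathcal S_l$ for $l=s'+\bar N+\Delta\leq k$, and every sensor $j$ satisfies $(j,s'+\bar N)\leadsto(i,l)$. Lemma~\ref{lem_flood} gives $s_{k,i}\geq s_{l,i}\geq s'$. Since $M(\lfloor\Delta/M\rfloor+1)\geq\Delta+1$, at most $M$ anchors are in use at any time. Each has at most $d(d+1)$ records of $O(d^2)$ numbers.

3) Write $\tau=\tau_{k,i}$. If $\tau<M$, put $s'=k-\bar N-\tau$. If $2^\ell M\leq\tau<2^{\ell+1}M$, let $s'$ be the largest multiple of $2^{\ell+1}$ that is at most $k-\bar N-\tau$. Its age is then below $\tau+2^{\ell+1}$, hence below both $(1+2/M)\tau$ and $2^{\ell+2}M$. In either case it suffices to show $s_{k,i}\geq s'$ when $s'\geq1$. Then $s'\in\mathcal S_k$ and $\tau<k$. By the self-loops, $(j,k-\tau)\leadsto(i,k)$ implies $(j,s'+\bar N)\leadsto(i,k)$, so Lemma~\ref{lem_flood} applies and proves \eqref{ageB}.

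The packets sent at time $k+1$ have anchors above $s_{k,i}$, so their ages are at most $3\tau$. Each age range of Schedule B contains at most $M$ anchors, which leaves $O(M\log(2+\tau))$ packets.

Finally, $P_{k,i}$ is bounded whenever $k-s$ is, because $A_k$, $Q_k$ and $q_k$ are bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_short}]
Use the positive multiples $s$ of $L=d(\Delta+1)$ as anchors. Divide the $L$ instants starting at $s+\bar N$ into $d$ phases of $\Delta+1$ instants. The network holds at most $Nd$ pairs $(g,\zeta)$ as in \eqref{reading}, and $\sum gg^T\geq\alpha I$.

In phase $r$, each sensor starts with its own pair whose $g$ is farthest from the span of the earlier winners $g^1,\dots,g^{r-1}$, or with $(0,0)$ if it has no pair. It always forwards the farthest pair it has seen, together with the label of its origin, which breaks ties. At the end of the phase, all sensors hold the same winner $(g^r,\zeta^r)$.

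Let $\varrho_r$ be the distance of $g^r$ from that span. Testing $\sum gg^T\geq\alpha I$ on a unit vector orthogonal to the span gives $\varrho_r^2\geq\alpha/(Nd)$. The Gram--Schmidt process gives orthonormal vectors $o^r$ with
\[
g^r=\varrho_ro^r+\sum_{l<r}c_{r,l}\,o^l,\qquad|c_{r,l}|\leq\varrho_l,
\]
where the inequality holds because $g^l$ won phase $l$.

Let $z$ solve $(g^r)^Tz=\zeta^r$ for $r=1,\dots,d$. By \eqref{reading}, the numbers $\eta_r=\varrho_r\|(o^r)^T(z-X_s)\|_{L_2}$ satisfy $\eta_r\leq\mu+\sum_{l<r}\eta_l$, so $\eta_r\leq2^{r-1}\mu$. Hence $E|z-X_s|^2\leq4^ddN\mu^2/\alpha$. Each sensor predicts from the latest completed anchor, initially $s=0$, so $k-s\leq\bar N+2L$. Part 1 of Theorem~\ref{thm_main} follows as before, and the last claim follows from \eqref{Ppoly} below.
\end{proof}

\section{Proofs of Theorems \ref{thm_low} and \ref{thm_sharp}}\label{app_sharp}
\begin{proof}[Proof of Theorem \ref{thm_low}]
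Put $s=k-\Delta$. Let the directed ring $1\to2\to\dots\to N\to1$ be present at all instants $t\leq s$ and at the instants $s+lk^0-1$, $l\geq2$. At other instants there are only self-loops. Each instant before $s$, and each interval $[s+lk^0,s+(l+1)k^0)$ with $l\geq0$, contains the ring, so the period is $k^0$. A measurement made by sensor 1 after time $s$ needs $N-1$ appearances of the ring to reach sensor $N$. It cannot arrive before $s+Nk^0-1=k+1$.

Take $X_0=\hat X_{0,i}=0$ and independent Gaussian noises with covariances $\bar Q_t$ and $R_{t,i}$. Take $F(x,t)=\pm f_t$, where $f_0=0$ and
\[
f_{t+1}(j)-f_t(j)=\sqrt{q_t(j)}\ \mathrm{sign}(c^T\Phi_{k,t+1}De_j)
\]
for $s\leq t<k$, the other increments being zero. Then
\[
c^TX_k=c^T\Phi_{k,s}X_s\pm b_{k,s}(c)+\xi .
\]
The pair $(X_s,\hat X)$ is the same for both signs. The variable $\xi$ is independent of it, with zero mean and variance $\sigma_{k,s}^2(c)$. The average of the two mean square errors is therefore at least $b_{k,s}^2(c)+\sigma_{k,s}^2(c)$.
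\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
Write $\sigma_t$ and $b_t$ for $\sigma_{k,k-t}$ and $b_{k,k-t}$; both are nondecreasing in $t$. Stacking all measurements at sensor 1 preserves Assumption~\ref{a_obs}. Theorem~\ref{thm_low} thus gives
\[
J^*\geq\Lambda^2:=\max_{|c|=1}\big(\sigma_\Delta^2(c)+b_\Delta^2(c)\big).
\]
We average over $c=e_1,\dots,e_d$. Using \eqref{bU} and $Q+D\,\mathrm{diag}\{q\}D^T>0$ for the first inequality, and the definition of $b_\Delta$ for the second, we get
\begin{equation}\label{Lam}
C\Lambda^2\geq\sum_{t<\Delta}\|A^t\|^2,\qquad C\Lambda\geq\sum_{t<\Delta}\|A^tD\|.
\end{equation}
Since $Nk^0\geq3$, we have $N/\Delta\leq3/k^0$. By \eqref{const}, $\gamma\leq CN\leq C\Delta$. Put $t'=\bar N+\Delta+\lfloor\Delta/M\rfloor\leq C\Delta$.

1) The Jordan form gives $\|A^t\|\asymp t^{m-1}$, where $m$ is the size of the largest block on the unit circle. Let $A'$ be the restriction of $A$ to the span of the columns of $A^lD$, $0\leq l<d$. From $A^tA^lD=A^lA^tD$ we get $\|(A')^t\|\asymp\|A^tD\|$. As $D^TA^tD=I$, the spectral radius of $A'$ is one, and its Jordan form defines $m'$.

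Now \eqref{Lam} gives $\Lambda^2\geq\Delta^\nu/C$. Whenever $k-s\leq C\Delta$ and $\gamma\leq CN$,
\begin{equation}\label{Ppoly}
\|P_{k,i}\|\leq C\big(N\Delta^{2m-2}+\Delta^{2m-1}+\Delta^{2m'}\big)\leq C\Delta^\nu .
\end{equation}
By consistency, $J^*\leq J_M\leq C\Delta^\nu$. It remains to prove \eqref{ratio}. By \eqref{upper} and \eqref{ageA},
\[
\sqrt{J_M}\leq C\sqrt N\Delta^{m-1}+\max_{|c|=1}\big(\sigma_{t'}(c)+b_{t'}(c)\big).
\]
If $m'=m$, then $\Lambda\geq\Delta^m/C$, $\sigma_{t'}(c)\leq C\Delta^{m-1/2}$ and
\[
b_{t'}(c)\leq\Lambda+C(t'-\Delta)\Delta^{m-1}.
\]
Hence $\sqrt{J_M}\leq(1+C/M+C\Delta^{-1/2})\Lambda$. If $m'<m$, then $\Lambda\geq\Delta^{m-1/2}/C$, $b_{t'}(c)\leq C\Delta^{m-1}$ and
\[
\sigma_{t'}^2(c)\leq\Lambda^2+C(t'-\Delta)\Delta^{2m-2}.
\]
Hence $\sqrt{J_M}\leq(1+C/M+C\sqrt{N/\Delta})\Lambda$. Squaring gives \eqref{ratio} in both cases.

2) We have $\rho^t\leq\|A^t\|\leq C(1+t)^{d-1}\rho^t$. The left inequality and \eqref{Lam} give the lower bound. The right inequality, with $k-s\leq t'$ and $\gamma\leq C\Delta$, gives the bound on $P_{k,i}$.
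\end{proof}

\section{Proof of Theorem \ref{thm_exp}}
At instants $k\equiv1\pmod{k^0}$, each sensor $i\geq2$ gives weight $\frac12$ to itself and to sensor $i-1$. At the other instants, called mixing instants, each sensor $i<N$ gives weight $\frac12$ to itself and to sensor $N$. In both cases the remaining sensor hears only itself. The union over each period $\{lk^0+1,\dots,(l+1)k^0\}$ is strongly connected. For the moment, let $\bar H_{k,1}=1$ and $\bar H_{k,i}=0$ for $i\geq2$.

\emph{Reduction to a scalar recursion.} For $P>0$ and $f>0$, the inequality $e_1^TP^{-1}e_1\leq f$ is equivalent to $P\geq e_1e_1^T/f$. Here $Ae_1=e_1$ and $Q=e_1e_1^T$. By \eqref{esdkf}, $e_1^TP_{k-1,i}^{-1}e_1\leq f$ therefore implies $e_1^T\bar P_{k,i}^{-1}e_1\leq\chi(f):=f/(1+f)$. The function $\chi$ is increasing, $1$-Lipschitz and less than one. By induction, $e_1^TP_{k,i}^{-1}e_1\leq f_{k,i}$, where $f_{0,i}=\max_je_1^TP_{0,j}^{-1}e_1$ and
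\[
f_{k,i}=\sum_ja_{i,j}(k)\big(\chi(f_{k-1,j})+\mathbf 1_{\{j=1\}}\big).
\]
Both kinds of instant preserve the order $f_{k,1}\geq\dots\geq f_{k,N}$, and $f_{k,i}\leq2$ for $k\geq1$.

\emph{Decay along the network.} Put $\eta_{k,i}=f_{k,i}-f_{k,N}$. At a mixing instant, $\eta_{k,i}\leq\eta_{k-1,i}/2$ for $2\leq i<N$. At the first instant of a period, $\eta_{k,2}\leq2$, and for $3\leq i<N$,
\[
\eta_{k,i}\leq\chi(f_{k-1,i-1})-\chi(f_{k-1,N})\leq\eta_{k-1,i-1}.
\]
By induction on $i$, we have $\eta_{k,i}\leq2^{1-(i-1)(k^0-1)}$ at the end of the $(i-1)$th and of every later period. In particular, at the end of every late period,
\[
\eta_{k,N-1}\leq\varepsilon:=2^{1-(N-2)(k^0-1)}.
\]
At the next instant $f_{k+1,N}\leq\chi(f_{k,N})+\varepsilon/2$, and each mixing instant replaces $f_{\cdot,N}$ by the smaller value $\chi(f_{\cdot,N})$. So $f^*=\limsup_lf_{lk^0,N}$ satisfies $f^*\leq1$ and $f^*\leq\chi(f^*)+\varepsilon/2$. This gives $(f^*)^2\leq\varepsilon$.

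Choose a positive multiple $k$ of $k^0$ with $f_{k,N}\leq\sqrt{2\varepsilon}$. It is a mixing instant, so $P_{k,N}=\bar P_{k,N}$, and
\[
\kappa:=e_1^T\bar P_{k,N}e_1\geq1/f_{k,N}\geq\tfrac12\,2^{(N-2)(k^0-1)/2}.
\]
Also $\kappa\geq1$, since $\bar P_{k,N}\geq Q$.

\emph{The actual error.} Change the single coefficient $\bar H_{k,N}$ to $\kappa^{-1/2}\leq1$. This does not affect $\bar P_{k,N}$, and the first entry of the Kalman gain becomes $\sqrt\kappa/2$. Sensor $N$ hears only itself at time $k$. Its error in $x_k$ is thus $\frac12\sqrt\kappa\,v_{k,N}$ plus a term independent of $v_{k,N}$, and has mean square at least $\kappa/4$.

Finally, $O_{s,1}=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has eigenvalues in $[\frac13,3]$, and $\|O_{s,N}\|\leq2$. Assumption~\ref{a_obs} holds with the stated constants. \hfill$\square$

\section{Proof of Theorem \ref{thm_msg} and the Role of $\beta$}\label{app_msg}
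We use the following fact. Let $\xi$ be a standard Gaussian vector and $\eta\neq0$, and suppose that the data are unchanged when $\xi$ is shifted by any multiple of $\eta$. Then every estimate of $a^T\xi$ has mean square error at least
\begin{equation}\label{shift}
(a^T\eta)^2/|\eta|^2 .
\end{equation}
Indeed, the data depend only on the projection of $\xi$ onto $\eta^\perp$, which is independent of $\eta^T\xi$.

\emph{The plant.} Put $L=\lfloor\Delta/(2K+2)\rfloor\geq1$. Let $n=3$, $p=1$, $\bar G_t=e_3$ and $\bar A_t=\mathrm{diag}\{2,a_t,1\}$, where $a_t=2$ if $(t\bmod2L)<L$ and $a_t=\frac12$ otherwise. Let $\bar Q_t=I$, $P_{0,i}=I$ and $q_t=R_{t,i}=1$. For the lower bound, take $F=0$, $X_0=\hat X_{0,i}=0$ and independent standard Gaussian noises.

\emph{The networks.} Put $t_j=(2j-1)L\leq\Delta$ for $j=1,\dots,K+1$. In every network, sensor 1 measures $x_t(2)$ and sensor 3 measures $x_t(3)$. In network $j$, sensor 2 measures $x_t(1)+x_t(2)$ for $t_j-L<t\leq t_j$, and $x_t(1)$ at other times. The link $2\to3$ is present when $t\equiv t_j\pmod{\Delta+1}$, and the other five links are present at the multiples of $\Delta+1$. Assumption~\ref{a_net} holds, and so does Assumption~\ref{a_obs} with $\bar N=1$, $\alpha=\frac13$ and $\beta=18$.

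Since $\|A_t\|=2$, the upper bound for the AESF follows from \eqref{upper} and \eqref{ageA}. Its messages contain at most $Md^2(d+1)+d=80M+4$ numbers that depend on measured values, and these are linear in the data.

\emph{The lower bound.} Let $\psi_l(t)=2^{L-|t-t_l|}$ for $|t-t_l|<L$, and $\psi_l(t)=0$ otherwise. These $K+1$ sequences have disjoint supports. Each is a trajectory of $x_t(2)$ generated by two noise values, namely $2$ at time $t_l-L$ and $-1$ at time $t_l+L-1$.

Sensor 1 hears no other sensor before its broadcast at time $\Delta+1$. That broadcast is therefore the same linear map of its measurements into $\mathbb R^K$ in all the networks. Some nontrivial combination $\sum_lc_l\psi_l$ lies in the kernel of this map. Normalize it so that $c_j=1=\max_l|c_l|$ for some $j$. Consider network $j$ at time $k=t_j+\Delta$.

Shift $x_t(2)$ by $\sum_lc_l\psi_l(t)$, and shift $x_t(1)$ by $-2^{t-t_j+L}$ for $t>t_j-L$. The second shift is generated by the single noise value $-2$, so the total shift $\eta$ of the noises has $|\eta|^2\leq5(K+1)+4$. By time $k$, the data of sensor 3 consist of three parts:
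\begin{itemize}
\item its own measurements, which are not shifted;
\item the message of sensor 1 at time $\Delta+1$, which is unchanged by the choice of the $c_l$;
\item the message of sensor 2 at time $t_j$, which depends only on the measurements of sensor 2 up to $t_j$. These are not shifted for $t\leq t_j-L$, and the two shifts cancel for $t_j-L<t\leq t_j$.
\end{itemize}
The same holds for every multiple of $\eta$. As $x_k(1)$ moves by $2^{\Delta+L}$, the claim follows from \eqref{shift}. \hfill$\square$

\emph{The role of $\beta$.} Let a planar standard Gaussian random walk be observed through $y_t=2^tx_t(1)+v_t$ for even $t$ and $y_t=2^tx_t(1)+x_t(2)+v_t$ for odd $t$, with independent standard Gaussian $v_t$. A decoupled measured state, like $x(3)$ above, carries $F$. Over the instants $t$ and $t+1$, the Gramian of the walk has determinant at least $4^t$ and trace at most $6\cdot4^t$. The lower bound in Assumption~\ref{a_obs} thus holds with $\alpha=\frac16$. Shifting $x_t(2)$ by $t$ for all $t$, and $x_t(1)$ by $-t2^{-t}$ for odd $t$, leaves every $y_t$ unchanged. Up to time $k$ this requires $|\eta|^2\leq k+C$. By \eqref{shift}, every estimate of $x_k(2)$ has mean square error at least $k^2/(k+C)$, which is unbounded.

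\end{document}
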